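# Constraint Sets on Which Metrically Well-Set Convex Problems Are Hadamard Well-Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednarczuk and Penot proved that a metrically well-set minimization problem is well-set in the sense of Hadamard when its objective is uniformly continuous around the constraint set. We first characterize Hadamard well-set problems on metric spaces without any continuity assumption. We then determine all closed convex subsets of a Banach space on which the two notions agree for every continuous convex (or quasiconvex) objective. In dimension at most two every such set qualifies. Otherwise the only ones are the whole space, the sets within bounded distance of a line, and certain sets shaped like a round paraboloid. On any other closed convex set, some convex problem with weak sharp minima is unstable under translations of the constraint.

**Key Words.** Well-posedness, Stability of solutions, Unbounded convex sets, Linear regularity.

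**AMS Classification.** 49K40, 90C31, 52A07.

## 1. Introduction

In [3] Bednarczuk and Penot compared the ideas of Tykhonov and Hadamard on well-posedness for problems whose solution set may be noncompact. Their setting is the problem

$$(\mathrm P)\qquad \text{minimize } f(x)\quad\text{for } x\in A,$$

where $A$ is a nonempty subset of a metric space $(X,d)$, $f:X\to\overline{\mathbb R}$, and $m=\inf f(A)$ is finite. For $\varepsilon\ge0$ put $S_\varepsilon=\{x\in A:f(x)\le m+\varepsilon\}$. The problem is *metrically well-set*, or *M-well-set*, if $d(x_n,S_0)\to0$ for every minimizing sequence $(x_n)$ in $A$. Equivalently,

$$\omega(\varepsilon):=\sup\{d(x,S_0):x\in S_\varepsilon\}\to0\qquad(\varepsilon\to0_+),$$

with the convention $d(x,\emptyset)=+\infty$. Theorem 3.1 of [3] relates this notion to three notions of Hadamard type, recalled in Section 2. It states that

$$H_{ms}\text{-well-set}\ \Rightarrow\ H_m\text{-well-set}\ \Rightarrow\ O_m\text{-well-set}\ \Rightarrow\ M\text{-well-set},$$

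and that the four notions coincide if $f$ is uniformly continuous around $A$. This hypothesis is restrictive on unbounded sets, where it already excludes the square of a Hilbert norm.

Our aim is to find out exactly when it can be removed. Several cases are known. For continuous objectives, Revalski and Zhivkov [10] (see also [9]) compared Hadamard, strong and Levitin–Polyak well-posedness, and showed that their equivalence with Tykhonov well-posedness characterizes Atsuji spaces. For a continuous convex objective with a unique minimizer on a closed convex set, Tykhonov well-posedness implies strong well-posedness (see [8, Chapter 10]). More recently, Dolgopolik [5, Theorem 1 and Corollary 1] passed from M-well-set problems to a Levitin–Polyak property without assuming uniqueness. He assumes that $f$ is uniformly continuous on bounded sets, and either that $A$ is bounded or that $f$ stays above a level greater than $m$ at remote infeasible points close to $A$. These results do not settle the case of convex problems with unbounded solution sets.

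In Section 2 we show that, for arbitrary $f$, the first and the last of the three implications above are equivalences, and we characterize $H_{ms}$-well-set problems by a condition on sequences (Theorem 2.2). The main result is Theorem 3.3. It lists the closed convex subsets of a Banach space on which the four notions coincide for all continuous convex, or all continuous quasiconvex, real-valued objectives. The answer is not determined by the recession cone: in $\mathbb R^3$ the set $\{z\ge x^2+y^2\}$ is on the list, while $\{z\ge x^2+y^4\}$ is not. Neither is a half-space of $\mathbb R^3$. Section 4 contains the construction showing that the list is complete.

The same list answers a question on error bounds. A Slater condition makes a pair of closed convex sets linearly regular on bounded sets [2], [11]. It does not do so globally without further assumptions, such as a Slater condition on recession directions [12]. Theorem 3.3 identifies the sets for which the Slater condition alone gives a global bound, whatever the second set may be.

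## 2. Hadamard Well-Set Problems and Their Characterization

We write $B(Z,r)=\{x:d(x,Z)<r\}$. Let $F$ be a multifunction from a topological space $W$ to $X$, and let $w_0\in W$. We call $F$ *u.h.c.* (resp. *l.h.c.*) at $w_0$ if, for each $\varepsilon>0$, the inclusion $F(w)\subset B(F(w_0),\varepsilon)$ (resp. $F(w_0)\subset B(F(w),\varepsilon)$) holds for $w$ near $w_0$. We call $F$ *l.s.c.* at $w_0$ if each open set meeting $F(w_0)$ meets $F(w)$ for $w$ near $w_0$.

A *perturbation* of (P) consists of such a multifunction and of functions $f_w:X\to\overline{\mathbb R}$, with $F(w_0)=A$ and $f_{w_0}=f$. We denote by $S(w)$ the set of minimizers of $f_w$ on $F(w)$. Say that $g$ is *$\varepsilon$-close* to $f$ if $|g-f|\le\varepsilon$ where $f$ is finite, $g\ge1/\varepsilon$ where $f=+\infty$, and $g\le-1/\varepsilon$ where $f=-\infty$. The family $(f_w)$ *converges uniformly* to $f$ if, for each $\varepsilon>0$, $f_w$ is $\varepsilon$-close to $f$ for $w$ near $w_0$.

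**Definition 2.1** [3]. Consider the perturbations for which $(f_w)$ converges uniformly to $f$. The problem (P) is *$H_{ms}$-well-set* if $S(\cdot)$ is u.h.c. at $w_0$ whenever $F$ is u.h.c. and l.s.c. at $w_0$. It is *$H_m$-well-set* if this holds whenever $F$ is u.h.c. and l.h.c. at $w_0$, and *$O_m$-well-set* if it holds whenever $F$ is constant.

When $f$ is discontinuous, the relevant level is

$$\overline m=\inf_{a\in A}\ \inf_{r>0}\ \sup f(B(a,r))\in[m,+\infty].$$

For continuous $f$ we have $\overline m=m$. Condition (c) below is then a form of the strong well-posedness studied in [9] and [10], and its link with Hadamard well-posedness goes back to those papers.

**Theorem 2.2.** *For any $f:X\to\overline{\mathbb R}$ with $m$ finite, the following assertions are equivalent:*

(a) (P) *is $H_{ms}$-well-set.*

(b) (P) *is $H_m$-well-set.*

(c) *$d(x_n,S_0)\to0$ for every sequence $(x_n)$ in $X$ with $d(x_n,A)\to0$ and $\limsup_n f(x_n)\le\overline m$.*

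*Moreover,* (P) *is $O_m$-well-set iff it is M-well-set.*

*Proof.* (a) ⇒ (b) holds because l.h.c. implies l.s.c.

(b) ⇒ (c) Let $(x_n)$ be as in (c). If $\overline m<+\infty$, put $c_n=\min(f(x_n),\overline m-1/n)$. If $\overline m=+\infty$, put $c_n=f(x_n)$ when $f(x_n)<+\infty$, and $c_n=n$ otherwise. In all cases $c_n<\overline m$.

Take $W=\mathbb N\cup\{\infty\}$ and $w_0=\infty$. Let $f_n(x_n)=c_n$ and $f_n=f$ elsewhere, so that $(f_n)$ converges uniformly to $f$. Let

$$F(n)=\{x_n\}\cup\{x\in B(A,1/n):f(x)>c_n\}.$$

Since $c_n<\overline m$, each ball $B(a,1/n)$ with $a\in A$ meets $F(n)$. Thus $F$ is l.h.c. at $\infty$, and it is clearly u.h.c. there. As $x_n\in S(n)$, (b) gives $d(x_n,S_0)\to0$.

(c) ⇒ (a) Suppose (a) fails for some perturbation. Then there is $\varepsilon>0$ such that each neighborhood of $w_0$ contains a point $w$ with $S(w)\not\subset B(S_0,\varepsilon)$. For each $n$ choose such a point $w_n$ with $F(w_n)\subset B(A,1/n)$, and choose $x_n\in S(w_n)\setminus B(S_0,\varepsilon)$. If $\overline m=+\infty$, this already contradicts (c).

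If $\overline m<+\infty$, take $a_n\in A$ and $r_n>0$ with $f\le\overline m+1/n$ on $B(a_n,r_n)$. When choosing $w_n$ we may also require that $F(w_n)$ meet this ball and that $f_{w_n}$ be $1/n$-close to $f$. Then

$$\min(f(x_n)-1/n,\ n)\le f_{w_n}(x_n)\le\max(\overline m+2/n,\ -n).$$

Hence $\limsup_n f(x_n)\le\overline m$, and (c) is contradicted again.

The last assertion follows from the same two arguments with $F\equiv A$, $x_n\in A$, and $m$ in place of $\overline m$. The ball $B(a_n,r_n)$ is replaced by a point $a_n\in S_{1/n}$. □

If $f$ is uniformly continuous around $A$, then $\overline m=m$, and for every sequence as in (c) there is a minimizing sequence $(a_n)$ in $A$ with $d(x_n,a_n)\to0$. Thus Theorem 2.2 contains Theorem 3.1 of [3].

**Example 2.3.** One cannot replace $\overline m$ by $m$, even for lower semicontinuous objectives. Let $X=A=\mathbb R$ and $f(0)=g(0)=0$, and for $x\ne0$ let $f(x)=1$ and $g(x)=1+|x|$. Both problems have $m=0$ and $\overline m=1$, and both satisfy (c) with $m$ in place of $\overline m$. Only the second is $H_m$-well-set.

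Convexity alone does not close the remaining gap between M-well-set and $H_m$-well-set problems.

**Example 2.4.** In Euclidean $\mathbb R^3$ let $A=\{z=0\}$ and $f=\sup_{j\ge1}\max(\ell_j,0)$, where

$$\ell_j(x,y,z)=2jx-j^2-y-j^{3/2}z .$$

On a bounded set only finitely many $\ell_j$ take positive values, so $f$ is finite and convex. For $a\in A$ the point $a+f(a)(0,1,0)$ is a zero of $f$ in $A$. Hence $m=0$, $d(a,S_0)\le f(a)$, and (P) is M-well-set.

For $k\ge4$ let $p_k=(k,k^2-k,3/\sqrt k)$. Considering $j<k/2$ and $j\ge k/2$ separately, we find

$$\ell_j(p_k)=k-(j-k)^2-3j^{3/2}/\sqrt k\le0 .$$

Thus $f(p_k)=0$ and $d(p_k,A)\to0$. Since $S_0\subset\{2kx-y\le k^2\}$, we have $d(p_k,S_0)\ge k/\sqrt{4k^2+1}\ge1/3$. So (P) is not $H_m$-well-set.

## 3. Comparison of the Two Notions on Convex Sets

From now on $X$ is a real Banach space with closed unit ball $U$, and $A$ is nonempty, closed and convex. The recession cone of a nonempty closed convex set $C$ is $C_\infty=\{e:C+\mathbb R_+e\subset C\}$. We use two standard facts. First, $C\subset C'$ implies $C_\infty\subset C'_\infty$. Second, if $c_n\in C$ and $t_n\to+\infty$, then every weak cluster point of $(c_n/t_n)$ lies in $C_\infty$.

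**Definition 3.1.** The set $A$ is *tubular* if it lies within bounded distance of a line. It is *paraboloidal* if there exist $a_0\in X$, $e\ne0$, $K\ge1$ and a nondecreasing function $\varphi:\mathbb R_+\to(0,+\infty)$, with $\varphi(t)\to+\infty$ and $\varphi(t)/t\to0$ as $t\to+\infty$, such that

$$\bigcup_{t\ge0}\big(a_0+te+\varphi(t)U\big)\ \subset\ A\ \subset\ \bigcup_{t\ge0}\big(a_0+te+K\varphi(t)U\big).\tag{1}$$

We call $A$ *admissible* if $\dim X\le2$, or $A=X$, or $A$ is tubular, or $A$ is paraboloidal.

These properties are unaffected by translations and equivalent renormings. The next lemma takes the place of uniform continuity. Its last step is the familiar device of moving toward a Slater point, as in Robinson [11].

**Lemma 3.2.** *Let $A$ be admissible, let $C\subset A$ be closed and convex, and let $c_0\in C$. There is a constant $K_1$ with the following property. Given $x\in X$, $\delta>d(x,A)$ and $r\in(0,1]$, put $\theta=\delta/(r+\delta)$. Then there is $q\in C\cup(c_0+C_\infty+rU)$ such that $y=(1-\theta)x+\theta q$ belongs to $A$ and*

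$$d(x,C)\le(1+\delta/r)\,d(y,C)+K_1\delta/r.\tag{2}$$

*Proof.* Consider the subsets $Q_1=c_0+C_\infty$ and $Q_2=\{q\in C:q+U\subset A\}$ of $C$. We claim that

$$K_0:=\sup\{d(c,Q_1\cup Q_2):c\in C\}<+\infty .$$

This is clear if $C$ is bounded or if $A=X$. We assume that $C$ is unbounded.

Suppose $A$ is tubular, which covers the case $\dim X=1$. For a fixed $e\neq0$ we can write each $c\in C$ as $c_0+t(c)e+b(c)$, with $b(\cdot)$ bounded. If $t(\cdot)$ is unbounded above, then $e\in C_\infty$. If it is unbounded below, then $-e\in C_\infty$. It follows that $d(\cdot,Q_1)$ is bounded on $C$.

Suppose $A$ is paraboloidal. Since $C$ is unbounded, the second inclusion in (1) gives $e\in C_\infty$. Let $D=\|c_0-a_0\|$. For $c\in C$ choose $t\ge 0$ with $\|c-a_0-te\|\le K\varphi(t)$. The point $q=c_0+te\in Q_1$ satisfies $\|c-q\|\le K\varphi(t)+D$, which suffices if $\varphi(t)\le2D+2$. Otherwise $q+\frac12\varphi(t)U\subset A$. By convexity, the point $c+2(q-c)/\varphi(t)$ then lies in $Q_2$, and its distance from $c$ is at most $2K+1$.

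Suppose $\dim X=2$ and $d(c_n,Q_1\cup Q_2)\to+\infty$ for some $c_n\in C$. We may assume that $c_0=0$ and $c_n/\|c_n\|\to e\in C_\infty$. Choose linear coordinates in which $e$ points along the positive first axis and $U\subset[-1,1]^2$, and write $c_n=(t_n,y_n)$. Then $t_n>0$ for large $n$, and $|y_n|\to+\infty$ because $\mathbb R_+e\subset Q_1$. After passing to a subsequence and reflecting if necessary, $y_n\ge2$. Now

$$C\supset[0,c_n]+\mathbb R_+e\supset[t_n,+\infty)\times[0,y_n],$$

so $c_n+(1,-1)\in Q_2$, a contradiction. The claim is proved.

Choose $q_0\in Q_1\cup Q_2$ with $\|x-q_0\|\le d(x,C)+K_0+1$, and $a\in A$ with $\|a-x\|\le\delta$. The vector $z=(r/\delta)(a-x)$ lies in $rU$, and $\theta z=(1-\theta)(a-x)$. If $q_0\in Q_1$, take $q=q_0+z$; then $y=(1-\theta)a+\theta q_0\in A$. Otherwise take $q=q_0\in Q_2$; then $y=(1-\theta)a+\theta(q_0-z)\in A$. In both cases, with $K_1=K_0+2$,

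$$d(x,C)\le d(y,C)+\theta\|q-x\|\le d(y,C)+\theta\big(d(x,C)+K_1\big),$$

and (2) follows. □

Assertion (b) below is linear regularity in the sense of [2]. The inequality in (e) says that (P) has weak sharp minima [4].

**Theorem 3.3.** *For a nonempty closed convex subset $A$ of a real Banach space $X$, the following assertions are equivalent:*

(a) *$\dim X\le2$, or $A=X$, or $A$ is tubular, or $A$ is paraboloidal.*

(b) *For each closed convex set $L$ whose interior meets $A$ there is $\kappa>0$ such that*

$$d(x,A\cap L)\le\kappa\big(d(x,A)+d(x,L)\big)\qquad\text{for all }x\in X.$$

(c) *For each continuous quasiconvex $f:X\to\mathbb R$ bounded below on $A$, the problem* (P) *is $H_{ms}$-well-set as soon as it is M-well-set.*

(d) *The same holds for each continuous convex $f:X\to\mathbb R$ bounded below on $A$.*

(e) *Whenever $f:X\to\mathbb R$ is convex and Lipschitzian on bounded sets, $S_0\ne\emptyset$, and $d(a,S_0)\le f(a)-m$ for all $a\in A$, the multifunction $w\mapsto\operatorname{argmin}_{A+w}f$, $w\in X$, is u.h.c. at $0$.*

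*Proof.* (a) ⇒ (b) Let $C=A\cap L$, and choose $c_0\in A$ and $r\in(0,1]$ with $c_0+rU\subset L$. Since $C_\infty\subset L_\infty$, the point $q$ of Lemma 3.2 lies in $L$. For $x\in L$ we therefore have $y\in C$. Letting $\delta$ decrease to $d(x,A)$ in (2), we get $d(x,C)\le K_1d(x,A)/r$ for all $x\in L$. As distance functions are nonexpansive, (b) holds with $\kappa=1+K_1/r$.

(b) ⇒ (c) Here $\overline m=m$. Let $(x_n)$ be as in Theorem 2.2(c), and let $\varepsilon>0$. The set $L=\{f\le m+\varepsilon\}$ is closed and convex, its interior meets $A$, and it contains $x_n$ for large $n$. By (b), $d(x_n,S_\varepsilon)\to0$, whence $\limsup_n d(x_n,S_0)\le\omega(\varepsilon)$. If (P) is M-well-set, we let $\varepsilon\to0$ and apply Theorem 2.2.

(c) ⇒ (d) is trivial.

(d) ⇒ (e) A problem as in (e) is M-well-set, and $w\mapsto A+w$ is u.h.c. and l.h.c. at $0$.

(e) ⇒ (a) is proved in Section 4. □

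On an admissible set, continuous convex objectives obey the same kind of stability estimate as Lipschitzian ones.

**Corollary 3.4.** *Let $A$ be admissible, let $f:X\to\mathbb R$ be continuous and convex, and let $S_0\ne\emptyset$. There are $\kappa,r>0$ with the following property. Suppose that $0<\delta\le r$, that the Hausdorff distance between $A'\subset X$ and $A$ is less than $\delta$, and that $\sup_X|g-f|\le\delta$. Then every minimizer $x$ of $g$ on $A'$ satisfies*

$$d(x,S_0)\le2\omega(\kappa\delta)+\kappa\delta .$$

*Proof.* Let $C=S_0$ and $c_0\in C$, and choose $r\in(0,1]$ with $f\le m+1$ on $c_0+rU$. Since $C_\infty\subset\{f\le m+1\}_\infty$, the same bound holds on $c_0+C_\infty+rU$. By convexity $f\le m+\delta/r$ on the ball $c_0+\delta U$, which meets $A'$. Hence $f(x)\le m+\delta/r+2\delta$. The point $y\in A$ given by Lemma 3.2 then satisfies

$$f(y)\le m+\delta/r+2\delta+\theta\le m+4\delta/r .$$

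Now (2) gives the result with $\kappa=\max(4,K_1)/r$. □

A term involving $\omega$ is unavoidable, because the function $g=\max(f,m+\delta)$ used in [3] has $S_\delta$ as its set of minimizers on $A$.

**Example 3.5.** Let $Y$ be a Banach space and $p>1$. In $Y\times\mathbb R$ with the maximum norm, the set $\{(y,t):t\ge\|y\|^p\}$ is paraboloidal: take $a_0=e=(0,1)$, $\varphi(t)=\frac12(1+t)^{1/p}$ and $K=2$.

The subset $\{z\ge x^2+y^4\}$ of $\mathbb R^3$ is not admissible. It contains arbitrarily large balls, so it is not tubular. If (1) held, $e$ would be vertical and the first inclusion would give $\varphi(t)=O(t^{1/4})$. The second inclusion would then fail at the points $(\sqrt z,0,z)$ for large $z$.

**Example 3.6.** The recession cone of a tubular or paraboloidal set lies in a line. So if $\dim X\ge3$, no closed convex cone other than $X$ is admissible once it contains two independent vectors. A nonempty polyhedron in $\mathbb R^n$ is the sum of a polytope and its recession cone. Hence for $n\ge3$ it is admissible iff it is $\mathbb R^n$ or its recession cone lies in a line.

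## 4. Grazing Sequences and Instability

Throughout this section $0\in A$. In Example 2.4 the instability comes from hyperplanes which cut $A$ farther and farther away, at smaller and smaller angles. The following definition isolates this behavior.

**Definition 4.1.** A sequence $(a_k,s_k,u_k)_{k\ge1}$ in $A\times A\times X^*$ is a *grazing sequence* for $A$ if:

(i) $\|u_k\|\to1$, $\|a_k-s_k\|\le1$, and the numbers $\eta_k:=u_k(a_k-s_k)$ are positive and tend to $0$;

(ii) $u_k(a_k)\to+\infty$, and for each $k$ we have $u_k(a_j)\le0$ for all large $j$;

(iii) there is $\beta>0$ such that $u_k(a_k-a)\le\beta\eta_k\|a_k-a\|$ for all $k$ and all $a\in A$.

**Proposition 4.2.** *If $A$ has a grazing sequence, then assertion* (e) *of Theorem 3.3 fails.*

*Proof.* Dividing $u_k$ by its norm and passing to a subsequence, we may assume that $\|u_k\|=1$, $\eta_k\le1/2$, and

$$u_k(a_j)\le0\quad(j>k),\qquad u_k(a_k)\ge k+4+\max_{j<k}\|a_j\|.$$

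Here and below an empty maximum is $0$. Put

$$H_k=\{x:u_k(x)\le u_k(s_k)\},\qquad D_k=\big([0,s_k]+2U\big)\cap H_k,\qquad L=\operatorname{conv}\bigcup_kD_k .$$

Then $kU\subset H_k$ and $U\cup[0,s_k]\subset D_k$. For $j\ne k$ and $x\in D_j$ we have

$$u_k(x)\le\max(0,u_k(a_j))+3\le u_k(s_k).$$

Therefore $L\subset H_k$ for every $k$.

Let $\chi(t)=t+2+\max_{k<t}\|s_k\|$ and $\psi(t)=\int_0^{2t}\chi$ for $t\ge0$. Since $\chi$ is positive and nondecreasing, $\psi$ is convex and nondecreasing, and $\psi(t)\ge t\chi(t)$. Define

$$f(x)=\inf\{\mu\psi(\|z\|):\ x=\mu z+(1-\mu)l,\ \ \mu\in[0,1],\ z\in X,\ l\in L\}.$$

Thus $f(x)$ is the infimum of the $t$ for which $(x,t)$ lies in the convex hull of $L\times\{0\}$ and the epigraph of $\psi(\|\cdot\|)$. So $f$ is convex, $0\le f\le\psi(\|\cdot\|)$, and $f=0$ on $L$. In particular $m=0$ and $0\in S_0$. Being convex and bounded on bounded sets, $f$ is Lipschitzian on bounded sets.

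We claim that

$$d(a,A\cap L)\le f(a)\qquad\text{for all }a\in A.\tag{3}$$

Let $a=\mu z+(1-\mu)l$ be a representation as above, and write $l=\sum_k\lambda_kl_k$ as a finite convex combination of points $l_k\in D_k$. Put $\sigma=\mu\|z\|$ and $y_k=\mu z+(1-\mu)l_k$, so that $a=\sum_k\lambda_ky_k$. For each $k$ in the sum we find $q_k\in[0,s_k]$ such that

$$y_k':=\frac{y_k+\sigma q_k}{1+\sigma}\in D_k,\qquad \|y_k-q_k\|\le\chi(\|z\|).\tag{4}$$

If $k\ge\|z\|$, choose $c_k\in[0,s_k]$ with $\|l_k-c_k\|\le2$ and take $q_k=(1-\mu)c_k$. Then $\|y_k-q_k\|\le\sigma+2\le\chi(\|z\|)$, and so $\|y_k'-q_k\|\le(\sigma+2)/(1+\sigma)\le2$. Also $y_k'\in H_k$, since $z$, $l_k$ and $q_k$ lie in $H_k$. Thus (4) holds.

If $k<\|z\|$, take $q_k=0$. Then $\|y_k\|\le\|z\|+\|s_k\|+2\le\chi(\|z\|)$, and

$$y_k'=\frac{1-\mu}{1+\sigma}\,l_k+\frac{\sigma}{1+\sigma}\,\frac z{\|z\|}+\frac{\mu}{1+\sigma}\,0$$

is a convex combination of points of $D_k$. Again (4) holds.

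The point $q=\sum_k\lambda_kq_k$ lies in $A$. Hence $a'=(a+\sigma q)/(1+\sigma)=\sum_k\lambda_ky_k'$ lies in $A\cap L$, and

$$\|a-a'\|\le\sigma\|a-q\|\le\mu\|z\|\,\chi(\|z\|)\le\mu\psi(\|z\|).$$

This proves (3).

As $A\cap L\subset S_0$, inequality (3) shows that $f$ satisfies the assumptions of (e). It also gives $S_0\subset\operatorname{cl}(A\cap L)\subset A\cap H_k$ for each $k$. For $a\in A\cap H_k$, condition (iii) yields

$$\eta_k\le u_k(a_k-a)\le\beta\eta_k\|a_k-a\|.$$

Consequently $d(a_k,S_0)\ge1/\beta$.

Finally, choose $w_k\in X$ with $\|w_k\|\le2\eta_k$ and $u_k(w_k)=-\eta_k$, and put $x_k=a_k+w_k$. Then $u_k(x_k)=u_k(s_k)$ and $\|x_k-s_k\|\le2$, so $x_k\in D_k$ and $f(x_k)=0$. Thus $x_k$ minimizes $f$ on $A+w_k$. Since $w_k\to0$ and $\liminf_kd(x_k,S_0)\ge1/\beta$, assertion (e) fails. □

To produce grazing sequences we use two classical results.

*Ekeland's principle* [6]. Let $g:A\to\mathbb R$ be continuous and bounded below, let $\varepsilon,\lambda>0$, and let $b\in A$ satisfy $g(b)\le\inf g(A)+\varepsilon\lambda$. Then there is $a\in A$ with $\|a-b\|\le\lambda$ and $g(a')\ge g(a)-\varepsilon\|a'-a\|$ for all $a'\in A$.

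*The Kadec–Pełczyński theorem* (see [1, Theorem 1.5.6]). If a set of unit vectors in a Banach space contains no basic sequence, then its weak closure is weakly compact and does not contain $0$.

We begin with sets which contain no half-line.

**Lemma 4.3.** *If $A$ is unbounded and $A_\infty=\{0\}$, then $A$ has a grazing sequence.*

*Proof.* The assumptions force $A\ne X$ and $\dim X=\infty$. Let $h(v)=\sup v(A)\ge0$ for $v\in X^*$. On the unit sphere of $X^*$ the function $h$ is finite somewhere, by separation, and infinite somewhere, by the uniform boundedness principle. The sphere is connected, so there are unit functionals $v,v_k,v_k'$ with

$$v_k\to v,\qquad v_k'\to v,\qquad h(v_k)<+\infty=h(v_k').$$

Choose $b_k\in A$ with $v_k'(b_k)\ge k(1+h(v_k))$. Then $\|b_k\|\ge k$ and

$$-\|v_k-v_k'\|\,\|b_k\|\le v_k(b_k)\le h(v_k)\le\|b_k\|/k .\tag{5}$$

Put $\varepsilon_k=(1/k+\|v_k-v_k'\|)^{1/2}$, and apply Ekeland's principle to $-v_k$ at $b_k$ with $\varepsilon=\varepsilon_k$ and $\lambda=\varepsilon_k\|b_k\|$. We obtain $a_k\in A$ with $\|a_k-b_k\|\le\varepsilon_k\|b_k\|$ and

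$$v(a-a_k)\le\alpha_k\|a-a_k\|\quad(a\in A),\qquad\text{where }\alpha_k=\varepsilon_k+\|v-v_k\|\to0.\tag{6}$$

Since $\|a_k\|\to+\infty$, we may assume that $\|a_k\|\ge1$. Put $e_k=a_k/\|a_k\|$. By (5), $v(e_k)\to0$.

Every weak cluster point of $(e_k)$ lies in $A_\infty=\{0\}$. By the Kadec–Pełczyński theorem, the set of the $e_k$ therefore contains a basic sequence. Its coefficient functionals are uniformly bounded, and they extend to $X$ by the Hahn–Banach theorem. Passing to a subsequence, we may thus assume that $\sum_k|v(e_k)|<+\infty$ and that there are $e_k^*\in X^*$ with

$$e_k^*(e_k)=1,\qquad e_k^*(e_j)=0\quad(j\ne k),\qquad \gamma:=\sup_k\|e_k^*\|<+\infty .$$

Set $s_k=a_k-e_k\in[0,a_k]\subset A$ and

$$\eta_k=\alpha_k+\sum_{j\ge k}|v(e_j)|+\|a_k\|^{-1/2},\qquad u_k=-v+\sum_{j\ge k}v(e_j)e_j^*+\eta_ke_k^* .$$

Then $\eta_k\to0$, $\|u_k+v\|\le2\gamma\eta_k$ and $u_k(a_k-s_k)=u_k(e_k)=\eta_k$, which gives (i). Next, $u_k(a_k)=\eta_k\|a_k\|\ge\|a_k\|^{1/2}$ and $u_k(a_j)=0$ for $j>k$, which gives (ii). By (6), condition (iii) holds with $\beta=1+2\gamma$. □

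For sets which contain a half-line we compare the inner and outer radii of their sections.

**Lemma 4.4.** *If $A$ is not admissible and $A_\infty\ne\{0\}$, then $A$ has a grazing sequence for some equivalent norm on $X$.*

*Proof.* The closed cone $A_\infty\subset A$ is neither $\{0\}$ nor $X$. As $X\setminus\{0\}$ is connected, there is a nonzero $e\in A_\infty\setminus\operatorname{int}A_\infty$. Identify $X$ with $Y\times\mathbb R$, where $Y$ is a closed hyperplane and $e=(0,1)$, and use the norm $\max(\|y\|,|t|)$. Note that $\dim Y\ge2$. We regard elements of $Y^*$ as functionals on $X$ vanishing at $e$.

The sections $A_t=\{y:(y,t)\in A\}$ are closed, convex and increasing in $t$. They contain $0$ for $t\ge0$, and $\theta A_t\subset A_{\theta t}$ for $\theta\in[0,1]$. For $t>0$ put

$$r(t)=\sup\{\rho\ge0:\rho U\cap Y\subset A_t\},\qquad R(t)=\sup\{\|y\|:y\in A_t\}.$$

These functions are nondecreasing, with values in $[0,+\infty]$, and $r(t)/t$ is nonincreasing. We have $r(t)/t\to0$. Indeed, otherwise $A$ would contain a cone $\{\|y\|\le\gamma t\}$ with $\gamma>0$, and $e$ would be interior to $A_\infty$. In particular $r$ is finite. Also $R(t)\to+\infty$, because $A$ is not tubular. We claim that

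$$\limsup_{t\to+\infty}\frac{R(t)}{1+r(t)}=+\infty .\tag{7}$$

If not, then $r(t)\to+\infty$, and there are $t_0,K>0$ with $1\le r(t)\le t$ and $R(t)\le Kr(t)$ for $t\ge t_0$. For such $t$, using $r(t/2)\ge r(t)/2$, we get

$$te+\tfrac12r(t)U\subset A,\qquad A_t\times\{t\}\subset te+Kr(t)U .$$

The part of $A$ where $t\le t_0$ is bounded. Otherwise, $A_{t_0}$ being bounded, we would have $-e\in A_\infty$; all sections would then coincide, and $A$ would be tubular. Hence (1) holds with $a_0=t_0e$, $\varphi(t)=r(t_0+t)/2$ and a large enough constant. So $A$ is paraboloidal, contrary to assumption. This proves (7).

Now fix $\varepsilon\in(0,1/4]$ and an integer $N\ge8/\varepsilon^2$. By (7) and $r(t)/t\to0$, we can choose $t$ so that the numbers $\rho_i=\varepsilon^{-2i}(1+r(t))$ satisfy

$$\rho_N<R(t),\qquad \rho_N\le\varepsilon t .$$

Let $h(v)=\sup v(A_t)$ for $v\in Y^*$. By the Hahn–Banach theorem there are unit functionals $v_0,v_N\in Y^*$ with $h(v_0)\le\rho_0$ and $h(v_N)>\rho_N$. They lie on the unit circle of a two-dimensional subspace of $Y^*$, and the unit circle of a normed plane has length at most $8$ [7]. We can therefore join them by unit functionals $v_0,v_1,\dots,v_N$ with $\|v_{i+1}-v_i\|\le\varepsilon^2$.

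Let $i+1$ be the first index with $h(v_{i+1})>\rho_{i+1}$, and put $v=v_i$ and $\rho=\rho_{i+1}$. Some point of $A_t$ satisfies $v_{i+1}>\rho$. Shrinking it toward $0$, we get $b\in A_t$ with $\|b\|=\rho$ and $v_{i+1}(b)>0$. Thus

$$-\varepsilon^2\rho\le v(b)\le h(v)\le\varepsilon^2\rho,\qquad \varepsilon^{-2}\le\rho\le\varepsilon t .\tag{8}$$

The function $g(y',t')=\varepsilon^2\rho-v(y')+\varepsilon|t'-t|$ is nonnegative on $A$. For $t'\le t$ this holds because $y'\in A_t$. For $t'>t$ we have $(t/t')y'\in A_t$, whence

$$v(y')\le\varepsilon^2\rho\,t'/t\le\varepsilon^2\rho+\varepsilon(t'-t).$$

Since $g(b,t)\le2\varepsilon^2\rho$, Ekeland's principle gives $a=(y,\tau)\in A$ with $\|a-(b,t)\|\le2\varepsilon\rho$ and

$$v(a'-a)\le2\varepsilon\|a'-a\|\qquad(a'\in A).\tag{9}$$

By (8) we have $\rho/2\le\|y\|\le2\rho$, $\tau\ge t/2$ and $|v(y)|\le3\varepsilon\rho$. It follows that

$$|v(y)|\le6\varepsilon\|y\|,\qquad \frac1{2\varepsilon^2}\le\|y\|\le4\varepsilon\tau,\qquad \tau\ge\frac1\varepsilon .$$

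Choose a unit functional $y^*\in Y^*$ with $y^*(y)=\|y\|$, and define

$$s=\Big(y-\frac y{\|y\|},\ \tau\Big),\qquad u(y',t')=-v(y')+\Big(\frac{v(y)}{\|y\|}+\varepsilon\Big)y^*(y')-\frac{t'}\tau .$$

Then $s\in A$, since $0,y\in A_\tau$ and $\|y\|\ge1$. Moreover,

$$\|a-s\|=1,\qquad u(a-s)=\varepsilon,\qquad \|u+v\|\le8\varepsilon,\qquad u(a)=\varepsilon\|y\|-1\ge\frac1{2\varepsilon}-1 .$$

By (9), $u(a-a')\le10\varepsilon\|a-a'\|$ for all $a'\in A$. Finally, $u(e)<0$ and $\|a/\tau-e\|\le4\varepsilon$.

Perform this construction with $\varepsilon=1/(k+8)$, and call the results $a_k,\tau_k,s_k,u_k$. Since $a_j/\tau_j\to e$ and $u_k(e)<0$, we have $u_k(a_j)<0$ for each $k$ and all large $j$. The other requirements of Definition 4.1 have just been checked, with $\eta_k=1/(k+8)$ and $\beta=10$. □

*End of the proof of Theorem 3.3.* Assertions (a) and (e) are invariant under translations of $A$ and under equivalent renormings; for (e) it suffices to multiply $f$ by a positive constant. Suppose that (a) fails, and translate so that $0\in A$. The set $A$ is unbounded, since it is not tubular. By Lemma 4.3 or Lemma 4.4 it has a grazing sequence for some equivalent norm. By Proposition 4.2, (e) fails. □

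**Remark 4.5.** In [5], (P) is called *weakly Levitin–Polyak well-posed in the extended sense* if $S_0\ne\emptyset$ and $d(x_n,S_0)\to0$ whenever $d(x_n,A)\to0$ and $f(x_n)\to m$. This property follows from condition (c) of Theorem 2.2, and the sequence $(x_k)$ in the proof of Proposition 4.2 violates it. Hence, in a Banach space, the admissible sets are also exactly the closed convex sets on which every M-well-set problem with a continuous convex objective has this property.

## References

1. Albiac F, Kalton NJ (2006) Topics in Banach Space Theory, Springer-Verlag, New York
2. Bauschke HH, Borwein JM (1993) On the convergence of von Neumann's alternating projection algorithm for two sets. Set-Valued Anal 1:185–212
3. Bednarczuk E, Penot J-P (1992) Metrically well-set minimization problems. Appl Math Optim 26:273–285
4. Burke JV, Ferris MC (1993) Weak sharp minima in mathematical programming. SIAM J Control Optim 31:1340–1359
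5. Dolgopolik MV (2025) Exact penalty functions and global saddle points of augmented Lagrangians for well-posed constrained optimization problems. arXiv:2508.16462
6. Ekeland I (1974) On the variational principle. J Math Anal Appl 47:324–353
7. Gołąb S (1932) Quelques problèmes métriques de la géométrie de Minkowski. Trav Acad Mines Cracovie 6:1–79
8. Lucchetti R (2006) Convexity and Well-Posed Problems, Springer-Verlag, New York
9. Revalski JP (1987) Generic well-posedness in some classes of optimization problems. Acta Univ Carolin Math Phys 28:117–125
10. Revalski JP, Zhivkov NV (1993) Well-posed constrained optimization problems in metric spaces. J Optim Theory Appl 76:145–163
11. Robinson SM (1975) An application of error bounds for convex programming in a linear space. SIAM J Control 13:271–273
12. Zhang S (2000) Global error bounds for convex conic problems. SIAM J Optim 10:836–851
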